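# THE PRICE OF ROBUSTNESS AND THE NUMBER OF NODES IN PLANAR TRUSS DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study planar trusses with freely placed nodes, finitely many supports, and one primary load made of finitely many forces. Bars may cross without a node. We prove that $N$ nodes always suffice to come within $O(N^{-1}\log^K N)$ of the minimal (Michell) weight, with no regularity assumption on the optimal layout. For a cantilever with two supports, the excess is at least of order $1/N$. We then require rigidity under an ellipsoid of occasional loads of radius $r$ acting at all nodes of the truss itself. If the minimal weight can be approached within a bounded region, this raises the optimal compliance by $O(r\log^K(1/r))$. For the cantilever the increase is at least of order $r$. Without the boundedness assumption, the increase is at most a positive power of $r$.

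**Key words.** structural optimization, truss topology design, robustness, Michell truss, joint cost, approximation rate

**AMS subject classifications.** 74P05, 74P15, 49Q10, 90C17

## 1. Introduction

Ben-Tal and Nemirovski [4] call a truss robust if it is rigid both under the given loads and under small occasional loads at its own nodes. Once the nodes exposed to these loads are specified, the design problem is a semidefinite program. In their single-load examples, robustness turns out to be very cheap.

The nodes, however, are an outcome of the design. In [4] the exposed nodes are chosen beforehand or taken from a nonrobust solution. Later work selects them from a finite list, by mixed-integer programming [18] or by heuristics [9]. We ask what robustness costs when the nodes are free and all of them are exposed.

The difficulty is that the nonrobust optimum is in general a continuum of curved bars [12, 5]. A truss needs many nodes to approach it, and each node brings new occasional loads. Bracing $N$ nodes against loads of size $r$ costs about $r^2N$. The price of robustness therefore depends on a classical question: *how close to the Michell optimum can one get with $N$ nodes?*

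Parkes [13] and Prager [14] studied this trade-off for particular layouts; see also [11] and the numerical method of [10]. In the plane, trusses correspond to piecewise linear Airy functions, whose density in energy is proved in [1, 2]. To our knowledge, no rate has been established for general loads. Examples suggest the rate $1/N$, attained by a net of $\sqrt N\times\sqrt N$ principal stress lines. For a general load, no such net is given to us.

We prove the rate $1/N$, up to logarithms, for every finite planar load, and show that it cannot be improved. Balancing $1/N$ against $r^2N$ then gives a price of robustness of order $r$, again up to logarithms, provided the optimum can be approached in a bounded region. On a fixed rigid ground structure the price is $O(r^2)$.

Several ingredients have antecedents. We derive smoothness from near-optimality, in the spirit of [16]. The link between tension-only webs and monotone maps appears in [6]. The decomposition of a field into curves follows Smirnov [17]. Portals on a randomly shifted dyadic grid come from Arora [3]. Our lower bounds use the classical cantilever of Chan [7, 8].

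Section 2 states the model and the results. Sections 3–5 construct nearly optimal trusses with few nodes, and section 6 deduces the upper bounds. Section 7 proves the lower bounds, and section 8 contains concluding remarks.

## 2. Truss design with free nodes

**2.1. Trusses, weights, compliances.** The *data* are a finite set $\mathcal T$ of *terminals* in the closed unit disc, at least two of them fixed, and a load $f$ of unit Euclidean norm on the others.

A *truss* has a finite nodal set $X\supset\mathcal T$ in $\mathbb R^2$ and bars joining pairs of nodes. A bar is attached only at its ends, so bars may cross. A *displacement* is a map $w:X\to\mathbb R^2$ vanishing at the fixed nodes, and $f(w)$ is the work of $f$. The bar $[x,y]$ has strain
$$s(w)=\frac{(w(x)-w(y))\cdot(x-y)}{|x-y|^2}.$$

Forces $q_i$ in bars of lengths $l_i$ *carry* $f$ if $\sum q_il_is_i(w)=f(w)$ for all displacements $w$. Their *weight* is $\sum|q_i|l_i$. By linear programming duality, the least weight on $X$ is
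$$\max\{f(w):\ |s(w)|\le1\text{ for all pairs of nodes}\}.\tag{2.1}$$
For bar volumes $t_i\ge0$ with $\sum t_i=1$, the compliance is $c_f(t)=\sup_w[2f(w)-\sum t_is_i(w)^2]$. Its minimum on $X$ is the square of the least weight.

Let $W_N$ be the infimum of the weight over trusses with at most $N$ nodes, and let $W_*=\inf_NW_N$. Applying compactness to (2.1), we get a field $u_0$ on the whole plane that vanishes at the fixed nodes, has all strains in $[-1,1]$, and satisfies $f(u_0)=W_*$ (cf. [5]).

Let $\mathbb D_R$ be the disc of radius $R$ about the origin. Let $W_*+\omega(R)$ be the infimum of the weight over trusses in $\mathbb D_R$.

**2.2. Robustness.** For $0<r<1$, let $M$ be the ellipsoid of loads on the free nodes of $X$ with half-axis $f$ and all other half-axes of length $r$. This is the ellipsoid of [4, Lemma 2.1]. By [4, Remark 2.2], the worst-case compliance $c^M(t)$ is at most $\tau$ if and only if
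$$\tau\sum t_is_i(w)^2\ \ge\ f(w)^2+r^2\big(|w|^2-f(w)^2\big)\quad\text{for all }w.\tag{2.2}$$
The ellipsoid depends on $X$. The *price of robustness* is
$$\Pi(r)=\inf_{X,t}c^M(t)-W_*^2 .$$
One of our statements uses the following assumption.

**A.** *The minimal weight can be approached in a bounded region: $\omega(R)=0$ for some $R$.*

**2.3. Main results.** Below, $K$ is an absolute constant. The constants $c>0$, $\alpha>0$ and those in $O(\cdot)$ and $\lesssim$ may depend on the data.

**THEOREM 2.1.** (i) *For all data, $W_N-W_*=O(N^{-1}\log^KN)$ as $N\to\infty$.*

(ii) *There are data with two fixed nodes and one loaded node for which $W_N-W_*\ge c/N$ for all $N$.*

**THEOREM 2.2.** (i) *For all data, all $r\le1/3$ and all $3\le R\le1/r$,*
$$\Pi(r)\lesssim\big(rR+\omega(R)\big)\log^K(1/r).$$
*In particular, $\Pi(r)=O(r\log^K(1/r))$ under assumption* **A**, *and $\Pi(r)=O(r^c)$ in general.*

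(ii) *The data of Theorem 2.1(ii) satisfy* **A**, *and for them $\Pi(r)\ge cr$ for all small $r$.*

Both upper bounds come from the following statement. Put $\Lambda=\log(R/\varepsilon)$, and write $\tilde O(x)$ for $O(x\Lambda^k)$ with an absolute constant $k$.

**PROPOSITION 2.3.** *Let $R\ge3$ and let $\varepsilon$ be small enough. Suppose a truss in $\mathbb D_R$ carries $f$ with weight at most $W_*+\varepsilon$. Then some truss in $\mathbb D_{O(R)}$ with $\tilde O(1/\varepsilon)$ nodes carries $f$ with weight at most $W_*+\tilde O(\varepsilon)$.*

## 3. Two preliminary lemmas

A *stress* is a compactly supported measure $A$ with values in the symmetric matrices. Its *load* is $\mathcal DA=-\operatorname{div}A$, so that $\mathcal DA(w)=\int A:E(w)$, where $E(w)$ is the symmetric gradient. A bar with direction $a$ and force $q$ is the stress $q\,a\otimes a\,ds$.

We measure loads in the norm
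$$\|F\|=\sup\{F(w):\ \operatorname{Lip}w\le1\}.$$
Moving a force of size $q$ by a distance $l$ changes a load by at most $ql$ in this norm.

The first lemma lets us work with approximate equilibrium. It also shows that pure tension and pure compression need no nodes away from the points where they are loaded.

**LEMMA 3.1.** *Let $R\ge3$, $0<h_0\le1$ and $\Lambda_0=\log(R/h_0)$. Let $Z\subset\mathbb D_R$ be a finite set containing $\mathcal T$, and let $\bar f$ be a balanced load of size $O(1)$ on $\mathcal T$. Let $A,B\ge0$ be stresses in $\mathbb D_R$ whose loads are measures. Then a truss in $\mathbb D_{O(R)}$ with $O(\Lambda_0|Z|)$ nodes carries $\bar f$ with weight at most*
$$\int\operatorname{tr}(A+B)+O(\Lambda_0)\Big[h_0+\|\bar f-\mathcal DA+\mathcal DB\|+\int\big(h_0+\operatorname{dist}(\cdot,Z)\big)\,d\big(|\mathcal DA|+|\mathcal DB|\big)\Big].$$

*Proof.* For $z\in Z$ and each power of two $\varrho\in[h_0,4R]$, call $\{y\in\varrho\mathbb Z^2:|y-z|\le10\varrho\}$ a *patch*. Let $X$ be the union of $Z$ and all patches. By duality, it suffices to bound $\bar f(w)$ for fields $w$ on $X$ with all strains in $[-1,1]$.

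On each patch, $w$ is within $O(\varrho)$ of an infinitesimal rigid motion. The angular velocities of these motions differ by $O(1)$ for consecutive patches of one point, and for any two patches of the largest size. After subtracting one rigid motion from $w$, all the angular velocities are $O(\Lambda_0)$.

The maps $y\mp w(y)$ are monotone on $X$. A maximal monotone extension is defined throughout the interior of the convex hull of $X$ [15, Chap. 12]. Hence $w$ has extensions $w^\pm$ to this set with $y\mp w^\pm(y)$ monotone.

If $|y-z|\le5\varrho$, monotonicity against the patch points surrounding $y$ shows that $w^\pm(y)$ is within $O(\varrho)$ of the rigid motion of that patch. Thus
$$|w^\pm(y)-w(z)|\lesssim\Lambda_0(|y-z|+h_0)\qquad(z\in Z,\ y\in\mathbb D_{R+1}).$$
Taking $y\in Z$, we find an $O(\Lambda_0)$-Lipschitz field $U$ with $|U-w|\lesssim\Lambda_0h_0$ on $Z$. Then
$$|U-w^\pm|\lesssim\Lambda_0\big(h_0+\operatorname{dist}(\cdot,Z)\big).$$

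Mollify $w^\pm$ at a scale below $h_0$. This keeps the last bound and gives $E(w^+)\le I$ and $E(w^-)\ge-I$. Up to the error in the statement, $\bar f(w)$ equals
$$\mathcal DA(w^+)-\mathcal DB(w^-)\le\int\operatorname{tr}(A+B).\qquad\square$$

**LEMMA 3.2.** *For some $\alpha>0$ we have $\omega(R)\lesssim R^{-\alpha}$. Moreover, a truss carrying $f$ with weight at most $W_*+\varepsilon$, $\varepsilon\le1$, has weight $O(\rho^\alpha+\varepsilon)$ within distance $\rho\le1$ of $\mathcal T$.*

*Proof.* Consider a balanced system of forces of total size $\Phi$ in a disc of radius $\rho$. It can be carried with weight $O(\rho\Phi)$, by joining its points to the vertices of a concentric equilateral triangle of circumradius $3\rho$.

Let $m(\rho)$ be the weight within distance $\rho$ of a given terminal, for small $\rho$. Some circle of radius between $\rho$ and $2\rho$ cuts bars of total force at most $(m(2\rho)-m(\rho))/\rho$. Replace the interior of this circle as just described. Near-optimality gives
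$$m(\rho)\lesssim m(2\rho)-m(\rho)+\rho+\varepsilon.$$
Hence $m(\rho)\le\theta m(2\rho)+O(\rho+\varepsilon)$ with $\theta<1$, and iteration proves the second claim.

Replacing exteriors of circles in the same way, we find that the weight outside $\mathbb D_\rho$ is $O(\rho^{-\alpha}+\varepsilon)$. One more replacement gives $\omega(6\rho)\lesssim\rho^{-\alpha}+\varepsilon$. Now let $\varepsilon\to0$. $\square$

## 4. Smoothing a nearly optimal truss

Let $\sigma=\sigma^+-\sigma^-$ be the stress of the truss in Proposition 2.3, split into tension and compression. Its load $\bar f$ is $f$ plus the reactions, and has size $O(1)$. Put
$$\eta=\Lambda^{-3}.$$
Since $\varepsilon$ is small, $\eta$ is smaller than any constant we shall meet.

By Lemma 3.2 there is $\rho_0=\varepsilon^{O(1)}\le\varepsilon$ such that the weight within $10\rho_0$ of $\mathcal T$ is $O(\varepsilon)$. Define
$$d(x)=\Big(\sum_{z\in\mathcal T}\big(|x-z|^2+\rho_0^2\big)^{-1}\Big)^{-1/2}.$$
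This function is comparable to $\rho_0+\operatorname{dist}(x,\mathcal T)$, and it satisfies $|\nabla d|\le1$ and $|\nabla^jd|\lesssim d^{1-j}$. Throughout, $\partial$ denotes a derivative in an arbitrary unit direction.

**4.1. The smoothed stress.**

**LEMMA 4.1.** *There are $C^2$ stresses $A_0,B_0\ge0$ in $\mathbb D_{2R}$, a field $u$ with $-I\le E(u)\le I$, a function $e>0$, and a length scale $h=\sqrt\varepsilon\,d/\Lambda^{O(1)}$ with the following properties. Here $\Sigma=A_0-B_0$, $P^\pm=I\mp E(u)$ and $p=\operatorname{div}u$.*

(i) $\int\operatorname{tr}(A_0+B_0)\le W_*+O(\varepsilon)$, $\ \|\bar f-\mathcal D\Sigma\|=O(\varepsilon)$, *and* $\int e=\tilde O(\varepsilon)$.

(ii) $e\ge A_0:P^++B_0:P^-$ *and* $e\ge\varepsilon\operatorname{tr}(A_0+B_0)$. *On the support of $\mathcal D\Sigma$, also* $e\ge\operatorname{tr}(A_0+B_0)$.

(iii) $\pm h\partial A_0\le\eta(A_0+eI)$, *and likewise for $B_0$. Also* $h|\nabla e|\le\eta e$, $\ h|\nabla p|\le\eta$, *and* $|\nabla h|\le\eta$.

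(iv) $\displaystyle\int_{p>1/2}h^2A_0(\nabla p,\nabla p)+\int_{p<-1/2}h^2B_0(\nabla p,\nabla p)=\tilde O(\varepsilon)$.

*Proof. The smoothing operator.* Let $\varrho=\sqrt\varepsilon\,d$. Let $k(\xi)$ be the probability density proportional to $(1-|\xi|^2)_+^n$, with $n=\lceil10\Lambda\rceil$. On the unit disc, $|\nabla^jk|\lesssim\Lambda^jk+\varepsilon$ for $j\le2$. Also $\xi k=-\nabla k_1$ for some $0\le k_1\le1$ supported in that disc.

With $G=I+\xi\nabla\varrho^T$, put
$$\mathcal Mw(x)=\int G^Tw(x+\varrho\xi)\,k(\xi)\,d\xi .$$
Differentiation and one integration by parts give
$$E(\mathcal Mw)=\int G^TE(w)(x+\varrho\xi)\,G\,k\,d\xi+\varrho\nabla^2\varrho\int(\operatorname{div}w)(x+\varrho\xi)\,k_1\,d\xi.\tag{4.1}$$
We have $\int G^TGk=I+O(\varepsilon)$ and $\varrho\nabla^2\varrho=O(\varepsilon)$. So we can take $u=\mathcal Mu_0/(1+O(\varepsilon))$.

Define $\Sigma$ by $\int\Sigma:Y=\int\sigma:\tilde Y$, where $\tilde Y$ is the right side of (4.1) with $Y$ in place of $E(w)$. The first term of (4.1) turns $\sigma^+$ and $\sigma^-$ into positive semidefinite fields. The second contributes a scalar matrix field, which we split according to the sign of $\sigma:\nabla^2\varrho$. This defines $A_0$ and $B_0$, with total trace at most $W_*+O(\varepsilon)$.

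By construction $\mathcal D\Sigma(w)=\bar f(\mathcal Mw)$. The operator $\mathcal M$ fixes rigid motions, so $|\mathcal Mw-w|\lesssim\varrho$ whenever $w$ has bounded strains. At the terminals $\varrho\le\varepsilon$. Hence $\|\bar f-\mathcal D\Sigma\|=O(\varepsilon)$ and $\int\Sigma:E(u)=W_*+O(\varepsilon)$. Consequently
$$Y_0:=A_0:P^++B_0:P^-\quad\text{satisfies}\quad\int Y_0=O(\varepsilon).$$

*Derivative bounds.* Let $\mu(y)$ be the weight of $\sigma$ within $4\varrho(y)$ of $y$, divided by $\varrho(y)^2$. Then $\int\mu=O(1)$ and $\operatorname{tr}(A_0+B_0)\lesssim\Lambda\mu$.

Write the averages above as integrals against kernels in $x$ and $y=x+\varrho\xi$, and differentiate the kernels. A derivative falling on $G$ gains a factor $\sqrt\varepsilon$. By the Cauchy–Schwarz inequality,
$$\pm\varrho\,\partial A_0\le\tilde O(1)(A_0+\varepsilon\mu I),\qquad\pm\varrho^j\partial^jE(u)\le\tilde O(1)(P^++\varepsilon I)\quad(j=1,2).\tag{4.2}$$
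The same bounds hold with $B_0$ and $P^-$.

Let $e_0=Y_0+\varepsilon\mu+\mu\mathbf 1_{\{\operatorname{dist}(\cdot,\mathcal T)\le\rho_0\}}$, and put
$$e(z)=\Lambda^2\sup_y\,e_0(y)\big(1+|z-y|/\varrho(y)\big)^{-3}.$$
Then (ii) holds and $\varrho|\nabla e|\le3e$.

By (4.2), $\varrho|\nabla Y_0|\le\tilde O(Y_0+\varepsilon\mu)$. So the supremum of $e_0$ on a disc of radius $\varrho$ is at most $\tilde O(1)$ times the mean of $Y_0$ on the doubled disc, plus the local suprema of the $\mu$-terms. Summing over a bounded-overlap cover by such discs gives $\int e=\tilde O(\varepsilon)$. Property (iii) holds when $h$ is $\varrho$ divided by a large enough power of $\Lambda$.

*Proof of* (iv). Let $v=\Delta u=2\operatorname{div}E(u)-\nabla p$. By (4.2),
$$\varrho^2A_0(v+\nabla p,v+\nabla p)=\tilde O(e),\qquad\varrho^2|A_0:\Delta E(u)|=\tilde O(e).$$
Take $\psi(p)=(p-\frac14)_+^2$, so that $\psi\le\psi'$ for $p\le2$. Test $\Sigma$ with $w=\varrho^2\psi(p)v$. We have $\bar f(\mathcal Mw)=\tilde O(\varepsilon)$, and with $\odot$ the symmetrized product,
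$$E(w)=\varrho^2\psi\,\Delta E(u)+\varrho^2\psi'\,\nabla p\odot v+2\varrho\psi\,\nabla\varrho\odot v=\tilde O(1).$$
Where $\psi\ne0$ we have $P^-\ge I/4$, and so $\operatorname{tr}B_0\le4e$. Thus $\int A_0:E(w)=\tilde O(\varepsilon)$.

Substitute $v=-\nabla p+(v+\nabla p)$, and use $A_0(\nabla\varrho,\nabla\varrho)\le e$. For $S=\int\varrho^2\psi'A_0(\nabla p,\nabla p)$ we obtain $S\le\tilde O(\varepsilon+\sqrt{\varepsilon S})$, so $S=\tilde O(\varepsilon)$. The bound for $B_0$ is symmetric. $\square$

**4.2. Principal directions.** Let $\lambda_1\ge\lambda_2$ be the eigenvalues of $\Sigma$, with unit eigenvectors $a,b$. Let $A$ and $B$ be the positive and negative parts of $\Sigma$. Put
$$T=\lambda_1^+,\qquad C=\lambda_2^-,\qquad\beta=\sqrt{e/(T+C)},$$
$$g_a=\eta\big(\min\{T,\beta C\}+e\big),\qquad g_b=\eta\big(\min\{C,\beta T\}+e\big),$$
$$\Omega=\{T>8e,\ p<\tfrac32\},\qquad\mathcal N=\{\min(T,C)>e/\eta^2\}.$$
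The set $\mathcal N$ is where both tension and compression matter. Every statement below about tension has a mirror image for compression, obtained by changing the signs of $\Sigma$ and $u$.

**LEMMA 4.2.** (i) *On $\Omega$,*
$$h|\nabla T|\lesssim\eta T,\qquad h|\nabla C|\lesssim\eta(C+e),\qquad h|\nabla a|\lesssim\eta\beta,$$
$$h|\operatorname{div}(Ta)|\lesssim g_a,\qquad hT|\nabla_aa|\lesssim g_b,\qquad\beta(g_a+g_b)\lesssim\eta e.$$

(ii) *On $\mathcal N$ we have $|p|\le\eta^2$. Outside $\mathcal N$ we have $h(|\mathcal DA|+|\mathcal DB|)=\tilde O(e)$.*

*Proof.* We have
$$e\ge Y_0=\big[\operatorname{tr}(A_0+B_0)-\operatorname{tr}(A+B)\big]+A:P^++B:P^-,$$
and all three terms are nonnegative. It follows that $\operatorname{tr}A_0\le\operatorname{tr}A+e$ and $\operatorname{tr}B_0\le\operatorname{tr}B+e$. It also follows that $TP^+(a,a)$, $\lambda_2^+P^+(b,b)$ and $CP^-(b,b)$ are at most $e$. This gives the bound on $p$ in (ii).

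On $\Omega$ we have $P^+(a,a)\le\frac18$ and $\operatorname{tr}P^+>\frac12$. Hence $\lambda_2^+\le\frac83e$ and $\lambda_1-\lambda_2\gtrsim T+C$. Since $A_0(a,a)\ge T$ and $B_0(b,b)\ge C$, the trace bounds give $A_0(b,b)+B_0(a,a)\lesssim e$. By Lemma 4.1(iii),
$$h|\partial\Sigma(a,a)|\lesssim\eta T,\quad h|\partial\Sigma(b,b)|\lesssim\eta(C+e),\quad h|\partial\Sigma(a,b)|\lesssim\eta\sqrt{e(T+C)}.$$
These are the first three bounds of (i).

On $\Omega$ we have $\mathcal D\Sigma=0$, which means
$$|\operatorname{div}(Ta)|=|\lambda_2||\nabla_bb|,\qquad T|\nabla_aa|=|\operatorname{div}(\lambda_2b)|.$$
Estimating each side of these identities gives the next two bounds. The last bound follows from the definitions.

Outside $\mathcal N$, suppose for instance that $C\le e/\eta^2$. If $T=\tilde O(e)$ as well, then $h|\nabla\Sigma|=\tilde O(e)$. Otherwise either $B=0$, or $B=Cb\otimes b$ with $A_0(b,b)\le B_0(b,b)=\tilde O(e)$. In the latter case Lemma 4.1(iii) gives $h|\nabla C|=\tilde O(e)$ and $h|\nabla b|\lesssim\eta$. So $h|\nabla B|=\tilde O(e)$ almost everywhere outside $\mathcal N$ in this situation. Finally, $h|\mathcal DA-\mathcal DB|=h|\mathcal D\Sigma|\lesssim e$ everywhere, by Lemma 4.1(ii) and (iii). $\square$

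## 5. Concentrating the stress on few nodes

Partition the plane into dyadic squares, called *cells*, with sides comparable to $h$. Only $\tilde O(1/\varepsilon)$ cells meet $\mathbb D_{3R}$.

We shall bundle the stress lines that pass through $\mathcal N$ into a few cables per cell, straighten the cables, and make tension and compression meet at nodes. The total change of load must be $\tilde O(\varepsilon)$. We describe the construction for tension, and carry it out for compression as well.

**5.1. Fibres and cuts.** Let $\chi$ be a smooth cutoff, compactly supported in $\Omega$ and equal to $1$ on $\Omega_0=\{T\ge16e,\ p\le1\}$. There is a measure $\pi$ on finite integral arcs $\Gamma$ of $a$, called *fibres*, such that
$$\chi Ta\otimes a=\int(a\otimes a\,ds|_\Gamma)\,d\pi(\Gamma).$$
To construct it, take both orientations of $a$, and let $V=\chi Ta/2$ for each. Start fibres with density $(\operatorname{div}V)^++\nu|V|$, and stop them at rate $(\operatorname{div}V)^-/|V|+\nu$ per unit length. For $\nu>0$, their density solves the same transport equation as $|V|$ and equals it. We take $\nu$ very small.

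The load of a fibre consists of its two end forces and its curvature forces. We call these *elementary forces*. By Lemma 4.2, their densities on $\Omega_0$ are $O(g_a/h)$ along $a$ and $O(g_b/h)$ along $b$.

Along a fibre, parametrized by arc length, put
$$\Theta=\frac{e}{Th^2}+(a\cdot\nabla p)^2\mathbf 1_{\{p>1/2\}}.$$
Then $\max(\beta^2/h^2,d^{-2})\le\Theta\lesssim h^{-2}$. Where $p>\frac12$ we have $A\le A_0+4eI$. So Lemma 4.1(iv) gives
$$\iint h^2\Theta\,ds\,d\pi=\tilde O(\varepsilon).\tag{5.1}$$

The *window* $I(s)$ is the part of the fibre within arc length $L(s)$ of $s$, where $L(s)$ is defined by
$$L(s)\int_{I(s)}\Theta=\tfrac1{100}.$$

**LEMMA 5.1.** (i) *The function $L$ is $1$-Lipschitz. On a window, $h$ varies by at most a factor of $2$, $\int\beta/h\,ds\le1$, and the direction turns by $O(\eta)$.*

(ii) *If $\Gamma(s)\in\mathcal N$, then $L(s)\gtrsim h/\eta$ and the $O(h)$-neighborhood of $I(s)$ lies in $\Omega_0$. An integral curve of $a$ that comes within $O(h)$ of $I(s)$ stays within $O(h)$ of it along the whole window, and their directions differ by $O(\eta\beta)$.*

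*Proof.* The window of radius $L(s)+|s-s'|$ about $s'$ contains $I(s)$, which gives the Lipschitz bound. By the Cauchy–Schwarz inequality, $\int_{I(s)}\sqrt\Theta<\frac17$. The rest of (i) follows.

Within a small multiple of $h/\eta$ of a point of $\mathcal N$ we have $\Theta\lesssim\eta^2/h^2$. Hence $L\gtrsim h/\eta$. On the window, $p\le\frac12+\frac17$.

The logarithm of $e/T$ has derivative $O(\eta/h)$. If $e/T$ reached $\frac1{32}$ on the window, it would exceed $\frac1{64}$ on an arc of length $\gtrsim h/\eta$. That would contradict $\int\sqrt\Theta<\frac17$. So the window and its $O(h)$-neighborhood lie in $\Omega_0$. The last claim is Gronwall's inequality, since $\int|\nabla a|\,ds\lesssim\eta$. $\square$

Replace each fibre by two copies $j=0,1$, each of half the mass. Let $\tau=\int ds/L$. On copy $j$, *mark* the points with $10\tau\in\mathbb Z+j/2$, omitting those within $\tau$-distance $\frac1{40}$ of an end.

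At a mark, let $\ell$ be the power of two in $(L/2000,L/1000]$. Fix a shift $\xi\in\mathbb R^2$, common to all fibres. Of the two families of lines $\{x_i\in\xi_i+\ell\mathbb Z\}$, $i=1,2$, take the one more transversal to the fibre. *Cut* the fibre at its first crossing with this family after the mark. The arcs of length $2\ell$ on the two sides of a cut are its *ramps*.

The cuts divide the fibres into *pieces*. We record three consequences of the definitions.

- A piece, together with the ramps of its cuts, lies in the window of each of its points.
- Ramps are pairwise disjoint and contain no end of the fibre.
- Each point of a fibre is at distance $\gtrsim L$ from all ramps in at least one of the two copies.

**LEMMA 5.2.** *The shift can be chosen so that*
$$\int\sum_{\rm cuts}h\,(\beta+h/\ell)\,d\pi=\tilde O(\varepsilon).\tag{5.2}$$

*Proof.* Choose $\xi$ uniformly in a large dyadic square. A cut then has density $O(1/\ell)$ on an arc of length $2\ell$ in the window of its mark. So the expected value of $\beta$ at the cut is $O(h/\ell)$.

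Next, $h^2/\ell\lesssim\int_Ih^2\Theta$, where $I$ is that window. At marks we have $h\lesssim L\lesssim d$, so $\ell$ takes $O(\Lambda)$ values near any point. For each value, a point of the fibre lies in $O(1)$ such windows. Now apply (5.1). $\square$

**5.2. Packets.** *Select* the pieces that meet $\mathcal N$, and discard all cuts that do not bound a selected piece. By Lemma 5.1, each remaining cut has $\ell\gtrsim h/\eta$.

The *anchor* of a cut consists of its line, its number $\ell$, and its cell. A selected piece without cuts receives a virtual anchor as follows. Take a power of two $\ell$ comparable to its length plus $h$, such that the piece, prolonged by $O(h)$, crosses a line of spacing $\ell$ transversally. Use that crossing.

A *packet* is the set of selected pieces with the same anchors and, for real anchors, lying on the same side of them. Its *axis* is the integral curve of $a$ through the center of one of its anchor cells. By Lemma 5.1(ii), all its pieces lie within $K_0h$ of the axis, where $K_0$ is a constant.

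**LEMMA 5.3.** *At most $J=O(\Lambda^2)$ packets come within $O(h)$ of any given point.*

*Proof.* The integral curve through the point follows any such packet to each of its anchors. On the way it travels a distance $O(\ell)$ and turns by $O(\eta)$. It then crosses the anchor line transversally, within $O(h)$ of the anchor cell. For a fixed $\ell$ this leaves $O(1)$ possible anchors. There are $O(\Lambda)$ values of $\ell$, and a packet has at most two anchors. $\square$

Fix constants $K_2\gg K_1\gg K_0$. On the line of each real anchor, place two *portals*, at distance $K_1h$ on either side of its cell. They depend only on the line and the cell.

**5.3. Replacing packets by cables.** From here to the end of section 5.4, all computations take place near one window. We use units in which $h$ is of order $1$.

Call a family of errors *negligible* if their norms $\|\cdot\|$ add up to $\tilde O(\varepsilon)$. By Lemma 4.1(i), (5.1) and (5.2), the following errors are negligible:

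- $\tilde O(e)$ per cell;
- $O(\beta^2)$ per unit length of fibre;
- $O(\beta+1/\ell)$ per cut.

The last two are understood per unit of $\pi$-mass.

To *spread* a force is to split it into parallel parts and move these by $O(1)$, keeping their barycenter fixed. Spreading does not change the work on affine fields.

A *rod* is a curve $z(x)$ with a force vector $F(x)$ of bounded variation, equal to zero beyond its ends. Its load is $w\mapsto\int F\cdot(w\circ z)'dx$, and consists of the forces $-dF$ placed along the curve. If $F=Hz'$ with $H\ge0$, this is the load of the stress $Hz'\otimes z'\,dx\ge0$. Changing $F$ by $F^\perp$ changes the load by $O(\int|F^\perp|)$.

*Step 1: two cables per packet.* Choose coordinates in which the axis $y_0(x)$ and the pieces $y_\Gamma(x)$ are graphs of slope $O(\eta)$. Let $F_\Gamma=H_\Gamma(1,y_\Gamma')$ be the unit tangent on the piece, and zero beyond it.

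Start two curves $y_1<y_2$ at $y_0\mp10K_0$. Let $\theta_{1\Gamma}(x),\theta_{2\Gamma}(x)$ be the barycentric weights of $y_\Gamma(x)$ with respect to $y_1(x),y_2(x)$. Define
$$F_k=\int\theta_{k\Gamma}F_\Gamma\,d\pi,\qquad y_k'=\text{the slope of }F_k\qquad(k=1,2).$$
Where $F_k=0$, put $y_k'=y_0'$. This is a Carathéodory system of differential equations.

We have $|y_k'-y_0'|\lesssim\eta\beta$ and $\int\beta\lesssim1$. So the curves remain within distance $1$ of $y_0\mp10K_0$, and $\theta_{k\Gamma}\ge\frac13$. We call the two rods *cables*. At an end of the packet with no cut, we continue them with zero force for a distance $3K_2$.

The weights satisfy
$$\theta_{2\Gamma}'=-\theta_{1\Gamma}'=\frac{y_\Gamma'-\theta_{1\Gamma}y_1'-\theta_{2\Gamma}y_2'}{y_2-y_1}=O(\beta).$$
By the definition of the slopes, $\int\theta_{k\Gamma}'H_\Gamma\,d\pi=0$. Therefore
$$dF_k=\int\theta_{k\Gamma}\,dF_\Gamma\,d\pi+\Big(0,\ \int\theta_{k\Gamma}'H_\Gamma\,(y_\Gamma'-y_0')\,d\pi\Big)dx.\tag{5.3}$$
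The first term spreads the load of the pieces. The second is $O(\beta^2)$ per unit length of fibre, and has opposite signs on the two cables. It is negligible.

At a real anchor, the end forces of the pieces reach the cables within $O(1)$ of the anchor line. Slide all forces on this last stretch along the cables to that line, and end the cables there. All curves involved are parallel up to $O(\beta)$, and the curvature forces on this stretch are $O(\beta)$. So each end force is still spread, up to a barycenter error $O(\beta)$. On this stretch the cable forces acquire a nontangential part of relative size $O(\beta)$. These errors are negligible by (5.2). We carry the nontangential part along and drop it in Step 4.

*Step 2: connecting to the portals.* Consider a cable ending on an anchor line, or an unselected piece ending at a remaining cut. Let $\xi_\pm$ be the vectors from its end to the two portals. Choose weights $\theta_\pm\ge0$, of sum $1$, with $\theta_+\xi_++\theta_-\xi_-=0$.

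Let $\zeta(x)$ decrease linearly from $1$ at the end to $0$ at distance $\ell$, and vanish farther on. Replace the rod $(z,F)$ by the two rods
$$\big(z+\zeta\xi_\pm,\ \ \theta_\pm(F+H\zeta'\xi_\pm)\big).$$
This spreads the old load and adds the opposite forces $-\theta_\pm\xi_\pm\,d(H\zeta')$. Since a ramp contains no end of a fibre, these added forces total $O(1/\ell)$ per cut. They are negligible.

At each cut, the two opposite end forces are now distributed over the same two portals. Their barycenters agree up to $O(\beta)$, so they cancel up to a negligible error. Each packet has become at most eight rods.

Let $A^c\ge0$ be what remains of $A$ after the selected pieces are removed and the unselected ones are modified as above. We claim that
$$\mathcal DA^c=\text{forces at portals}+F^c,\qquad\int h\,d|F^c|=\tilde O(\varepsilon).\tag{5.4}$$
Indeed, on $\mathcal N$ the stress $A$ is the sum of the selected pieces. Outside $\mathcal N$, both $\mathcal DA$ and the elementary forces on $\Omega_0$ have density $\tilde O(e/h)$, by Lemma 4.2. Step 2 moves the end forces at the cuts to the portals, moves some of these elementary forces by $O(h)$, and adds only the forces bounded by (5.2). This proves (5.4).

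**5.4. Making tension and compression meet.** Call a cell a *core* cell if $\min(T,C)>4e/\eta^2$ at one of its points. The $O(1)$-neighborhood of a core cell lies in $\mathcal N$. Outside the core cells, the elementary forces that we have moved have density $\tilde O(e)$. Moving them is therefore negligible.

*Step 3: girders.* Let $z$ be within $O(1)$ of a core cell. The pieces have total length $\gtrsim T$ in the unit disc about $z$. At least half of it is at distance $\gtrsim1/\eta$ from the ramps of the piece it belongs to.

By Lemma 5.3, some rod therefore has force $\gtrsim T/J$ at a point within $O(K_0)$ of $z$, far from its ramps. By (5.3), this force changes by only $O(\eta T)$ over any bounded distance. Since $\eta J\to0$, it remains $\gtrsim T/J$ over any bounded distance. On such a stretch the rod is parallel to $a(z)$ up to $O(\beta)$.

For each core cell $Q$, with center $z_Q$, choose in this way two tension rods near $z_Q\pm K_2b$. Choose likewise two compression rods near $z_Q\pm K_2a$. Their arcs of length $4K_2$ centered at these places are the *girders* of $Q$. They cross in four points surrounding $Q$.

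*Step 4: straightening.* On each rod coming from a packet, take as vertices its ends and its crossings with girders of the opposite sign. Add further vertices to divide any remaining arc longer than $10K_2$ into arcs of length comparable to, and at most, $10K_2$. There are $O(1)$ vertices per unit length.

On each arc, replace the curve by its chord and $F$ by its mean $\bar F$. This divides the load of the arc between its two ends by the lever rule. Let $\vartheta$ be the oscillation of $z'$ on the arc. The barycenter errors are $O(\vartheta)$. Apart from the nontangential part left from Step 1, $\bar F$ differs from $\bar H\,\overline{z'}$ by $O(\vartheta\operatorname{Var}H)$. Replace $\bar F$ by $\bar H\,\overline{z'}$, so that the chord is a bar in tension.

The error on an arc is thus $O(\vartheta\operatorname{Var}F)$. On the arc containing the point where $\zeta$ reaches zero, this is $O(\beta+1/\ell)$ per cut. On all other arcs $\vartheta\lesssim\beta$. The resulting errors are negligible, because $\beta(g_a+g_b)\lesssim e$.

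Each elementary force originating in a core cell $Q$ has now been spread, up to negligible errors, over vertices that lie on girders or are portals. A part can land on a portal only if the force originates within $O(1)$ of a cut. Such forces total $O(\beta)$ per cut, so we may regard these parts as lying on a girder too.

Let $G_Q$ be the difference between the relocated tension forces and the relocated compression forces originating in $Q$. The load of the whole modified stress is
$$\mathcal D\Sigma+\sum_QG_Q+\text{negligible errors}.\tag{5.5}$$
Since $\mathcal DA=\mathcal DB$ on $Q$, the load $G_Q$ has zero resultant. Its first moments vanish up to negligible errors.

*Step 5: cancelling $G_Q$.* Take the $x$- and $y$-axes along $a(z_Q)$ and $b(z_Q)$. The $x$-components of $G_Q$ have total size $O(g_a)$, and the $y$-components have total size $O(g_b)$.

Only $O(1)$ girders are involved. Near $Q$, the rod containing each of them is within $O(\beta)$ of a horizontal line (tension) or a vertical line (compression). Move the forces onto these lines, at the negligible cost $O(\beta(g_a+g_b))$.

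Call a system of parallel forces on one of these lines *null* if its sum and its first moment along the line are zero. By the lever rule, with weights of either sign, we can move the forces on any line to its crossings with the two transversal lines belonging to $Q$. This amounts to subtracting null systems. After two rounds, all forces sit at the four corners of the rectangle of $Q$.

Each component of what remains has vanishing moments of orders zero and one, up to negligible errors. It is therefore a multiple of the pattern $(+,-,+,-)$ around the rectangle, up to negligible errors. View the $x$-pattern as two balanced axial pairs on the horizontal lines, and the $y$-pattern as two such pairs on the vertical lines. All systems so obtained have size $O(g_a)$ in the $x$-direction and $O(g_b)$ in the $y$-direction.

We cancel each system by modifying the corresponding rod. Consider a tension rod, which is now a polygon $y=y(x)$. Each part of it is used by $O(1)$ cells. So we may reserve for $Q$ a constant share $H_0=cT/J$ of its horizontal force.

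- *An axial system with zero sum.* Add vertices at the relevant abscissas, and change the horizontal force by the partial sums of the system. The change is $O(g_a)=O(\eta T)$, so the bars stay in tension. The error is $O(\beta g_a)$.

- *A transversal null system.* Move the reserved share to the polygon $y+\xi$, where $H_0\xi''$ equals the system. Because the system is null, $\xi$ can be taken with bounded support, and $|\xi|\lesssim g_b/H_0$. The load changes by $-H_0\xi''$ in the $y$-direction, placed within $O(\beta+|\xi|)$ of the line. In addition, the old forces at the vertices, of total size $O(H_0\beta)$, move by $\xi$. The error is
$$O\big(\beta g_b+Jg_b^2/T\big)=\tilde O(e).$$

Compression rods are treated symmetrically. All these errors are negligible, and we have added $O(J)$ vertices per cell.

**5.5. Proof of Proposition 2.3.** Let $A',B'\ge0$ be the final tension and compression stresses. By (5.5), Step 5 and Lemma 4.1(i),
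$$\|\bar f-\mathcal DA'+\mathcal DB'\|=\tilde O(\varepsilon).$$

Up to negligible errors, $\mathcal DA'-\mathcal DA$ consists of spreadings, null systems and patterns $(+,-,+,-)$. None of these does work on the identity map. Since $\int\operatorname{tr}A=\mathcal DA(\mathrm{id})$, and likewise for the other stresses,
$$\int\operatorname{tr}(A'+B')\le\int\operatorname{tr}(A+B)+\tilde O(\varepsilon)\le W_*+\tilde O(\varepsilon).$$

Let $Z$ consist of the terminals, all vertices and portals, and one point in each cell that meets $\mathbb D_{3R}$. Then $|Z|=\tilde O(1/\varepsilon)$. Off $Z$, the loads of $A'$ and $B'$ are bounded by (5.4) and its mirror image. On $Z$, their total size is at most $(R/\varepsilon)^{O(1)}$. Lemma 3.1, with $h_0$ a sufficiently high power of $\varepsilon/R$, completes the proof. $\square$

## 6. The upper bounds

*Proof of Theorem 2.1*(i). By Lemma 3.2, Proposition 2.3 applies with $R=O(\varepsilon^{-1/\alpha})$. Then $\Lambda=O(\log(1/\varepsilon))$. Take $\varepsilon=N^{-1}\log^kN$, with $k$ a large enough absolute constant. $\square$

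*Proof of Theorem 2.2*(i). Put $\varepsilon=rR+\omega(R)$, so that $\Lambda\lesssim\log(1/r)$. Since $\Pi$ is bounded, we may assume that $\varepsilon$ is small. Take the truss of Proposition 2.3, with weight $W$ and with $N$ nodes in $\mathbb D_{R'}$, where $R'=O(R)$. The volumes $t_i=W|q_i|l_i$ add up to $W^2$. By the Cauchy–Schwarz inequality,
$$\sum t_is_i(w)^2\ge f(w)^2.$$

To brace this truss, let $\Delta_1,\dots,\Delta_m$ be equilateral triangles about the origin, of circumradii $3,9,\dots,3^m$. Here $3^m\ge3R'$ and $m=O(\log R)$. Form a *frame* by joining all pairs of vertices within each triangle and in consecutive triangles, and joining $\Delta_1$ to two fixed nodes. Join every node of the truss to the three vertices of $\Delta_m$.

Fit a rigid motion to $w$ on each triangle and compare consecutive fits. For every node $z$ this gives
$$|w(z)|\lesssim R\Big(\sum_{\rm frame}|s_i(w)|+\sum_{\text{bars from }z\text{ to }\Delta_m}|s_i(w)|\Big).$$
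Hence there are volumes $t_i'$, of total $O((N+m)R^2m^2)$, such that $\sum t_i's_i(w)^2\ge|w|^2$ on the enlarged nodal set.

Normalize $t+r^2t'$ to unit volume and apply (2.2). We obtain
$$c^M\le W^2+\tilde O(r^2R^2/\varepsilon)\le W_*^2+\tilde O(\varepsilon).$$
Under **A**, take $R$ fixed. In general, take $R=r^{-1/(1+\alpha)}$ and use Lemma 3.2. $\square$

*Remark* 6.1. Suppose the occasional loads act only on the nodes in a prescribed bounded region. Then only those nodes need bracing. The same proof, with $\varepsilon=r$, gives the bound $O(r\log^K(1/r))$ without assumption **A**.

## 7. The lower bounds

**7.1. A cantilever.** Fix a small constant $\phi>0$. For $(s,t)\in(-1,2)^2$, put
$$\kappa(s)=\min(s^+,\phi),\quad\theta=\kappa(t)-\kappa(s),\quad a=(\cos\theta,\sin\theta),\quad b=(-\sin\theta,\cos\theta).$$
Let $R_1,R_2>0$ solve
$$R_1=1+\kappa'(s)\int_0^tR_2\,dt,\qquad R_2=1+\kappa'(t)\int_0^sR_1\,ds.$$
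These are the compatibility conditions for
$$z_s=R_1a,\qquad z_t=R_2b,\qquad z(0,0)=0.$$

The map $z$ is injective, because $a$ and $b$ stay close to the two coordinate directions. It equals $(s,t)+O(\phi)$. For $t\in[0,\phi]$, the lines $t=\text{const}$ issue from the point $z_1=(-1,0)$. For $s\in[0,\phi]$, the lines $s=\text{const}$ issue from $z_2=(0,-1)$. Near these two points, the image is bounded by segments within angle $\phi$ of the vertical and of the horizontal, respectively. So the image contains the square $\Diamond=\{|x|+|y|\le1\}$, except for $z_1$ and $z_2$.

We fix the nodes $z_1,z_2$, and apply the force $f=(a-b)/\sqrt2$ at $z(\phi,\phi)$.

*The dual field.* Let $\mathsf J$ be the rotation by $\pi/2$. Direct differentiation shows that there is a field $u$ on $\Diamond$ with $u(0)=0$ and
$$\nabla u=a\otimes a-b\otimes b-2\big(\kappa(s)+\kappa(t)\big)\mathsf J.$$
The field $v=u-(x,-y)$ is $O(\phi)$-Lipschitz. Extend it to the plane with the same bound. Outside $\Diamond$, put
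$$u=(x,-y)+v-\sqrt\phi\,\big(\operatorname{sgn}x\,[|x|-(1-|y|)^+]^+,\ -\operatorname{sgn}y\,[|y|-(1-|x|)^+]^+\big).$$
There the strain has diagonal entries $\pm(1-\sqrt\phi)+O(\phi)$ and off-diagonal entries $O(\sqrt\phi)$. So its norm is at most $1-\sqrt\phi/2$. Thus $u$ has all strains in $[-1,1]$.

Subtract the rigid motion $(-1,1)+\mathsf Jz$ from $u$. Now $u$ vanishes at $z_1$ and $z_2$, and $|u|\ge1$ on $z([0,\phi]^2)$.

*The optimal stress.* On $[0,\phi]^2$, let $H_1,H_2\ge1$ solve
$$H_1=1+\int_s^\phi H_2\,ds,\qquad H_2=1+\int_t^\phi H_1\,dt.$$
Put tension $H_1\,dt$ on the lines $t=\text{const}$, and compression $H_2\,ds$ on the lines $s=\text{const}$. Add a unit tension on the edge $t=\phi$ and a unit compression on the edge $s=\phi$. Continue all lines straight, with constant forces, back to $z_1$ and $z_2$.

We have $(H_1a)_s=(H_2b)_t$, and the curvature forces of the two edges balance the lines that end on them. So this stress, divided by $\sqrt2$, carries $f$. Call it $\sigma_*$.

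Its weight equals $f(u)$, which is at most $W_*$. Lemma 3.1, with $Z$ a fine grid, gives trusses in a fixed disc whose weights approach that of $\sigma_*$. Hence $W_*=f(u)$, and **A** holds.

**7.2. Counting nodes.** Fix an open disc $\mathcal O\subset z((0,\phi)^2)$.

**LEMMA 7.1.** *For small $\varepsilon$, a truss carrying $f$ with weight at most $W_*+\varepsilon$ has at least $c/\varepsilon$ nodes in $\mathcal O$.*

*Proof.* Let $m$ be the weight measure of the truss. In $\Diamond$, let $\vartheta$ be the angle between a bar and $a$ if the bar is in tension, and between the bar and $b$ otherwise. Testing equilibrium with $u$ gives
$$m(\mathbb R^2\setminus\Diamond)+\int_\Diamond\sin^2\vartheta\,dm\lesssim\varepsilon.$$

In $\mathcal O$, both families of lines have curvature close to $1$. So a straight segment of length $l$ in $\mathcal O$ has $\int\sin^2\vartheta\gtrsim l^3$. Let $l_i$ now denote the length of the part of bar $i$ in $\mathcal O$. Then $\sum|q_i|l_i^3\lesssim\varepsilon$ and $\sum|q_i|l_i\lesssim1$. By the Cauchy–Schwarz inequality,
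$$\sum|q_i|l_i^2+\int_\Diamond|\sin\vartheta|\,dm\lesssim\sqrt\varepsilon.\tag{7.1}$$

Let $\rho$ be small, and suppose that $\mathcal O$ contains at most $c_1\rho^{-2}$ nodes, with $c_1$ a small constant. Then there is a smooth $O(1/\rho)$-Lipschitz function $0\le\psi\le1$ that vanishes at the nodes and outside $\mathcal O$, and equals $1$ on half of $\mathcal O$. On bar $i$ we have $\psi\lesssim l_i/\rho$.

Define $w=w_1a+w_2b$ to be zero where $s\le0$ or $t\le0$. Elsewhere, let
$$w_1=\int_0^s(R_1\psi+\theta_sw_2)\,ds,\qquad w_2=-\int_0^t\theta_tw_1\,dt.$$
This Volterra system has a bounded solution, and $\partial_sw_1$ and $\partial_tw_2$ are bounded. Differentiating the equations shows that the other two derivatives are $O(1/\rho)$. So $w$ is piecewise $C^1$ and $O(1/\rho)$-Lipschitz on $\Diamond$, and
$$E(w)(a,a)=\psi,\qquad E(w)(b,b)=0.$$
Extend $w$ to the plane with the same Lipschitz bound. It vanishes at $z_1$ and $z_2$.

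Computed from $\sigma_*$, the work $f(w)$ is $\gtrsim1$. Along a bar in $\Diamond$, the strain of $w$ is at most $\psi+O(|\sin\vartheta|/\rho)$ in absolute value. So, computed from the truss, $f(w)\lesssim\sqrt\varepsilon/\rho$, by (7.1) and the bound on $m$ outside $\Diamond$. These estimates conflict when $\rho$ is a large constant multiple of $\sqrt\varepsilon$. $\square$

Theorem 2.1(ii) follows at once.

*Proof of Theorem 2.2*(ii). Suppose that a design has $c^M\le W_*^2+\varepsilon$, with $\varepsilon$ small. Since $f\in M$, its nodal set supports a truss of weight $W_*+O(\varepsilon)$. So it has $n\ge c/\varepsilon$ nodes in $\mathcal O$.

Put $w=u$ in (2.2). The strains of $u$ are at most $1$ in absolute value, $f(u)=W_*$, and $|u|\ge1$ on $\mathcal O$, which does not contain the loaded node. Hence
$$\varepsilon\ge r^2n\ge cr^2/\varepsilon.\qquad\square\tag{7.2}$$

## 8. Concluding remarks

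Inequality (7.2) and the proof in section 6 show in what sense robustness acts as a cost of about $r^2$ per node. They also determine the complexity of good robust designs for the cantilever. Every design whose compliance exceeds $W_*^2$ by $O(r\log^K(1/r))$ has $r^{-1+o(1)}$ nodes in $\mathcal O$.

Theorem 2.1 also gives the exponent for the joint-cost model of [13]. If each node is charged a small amount $j$, the least total cost exceeds $W_*$ by at most $j^{1/2-o(1)}$ for all planar data. For the cantilever it exceeds $W_*$ by at least $cj^{1/2}$.

We have not removed the logarithmic factors. Nor have we proved that assumption **A** always holds; it is used only to limit the cost of bracing distant nodes. The proof also depends on two features of our setting. A single primary load allows tension and compression to be treated separately, and in the plane their lines cross. The sharp exponents for several primary loads and for spatial trusses remain to be found.
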